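# How Much Can Unlabeled Records Reveal About an ROC Curve? A Sharp $n^{1/5}$ Law for Semi-Supervised ROC Analysis

Claude

*Autonomous unpublished manuscript*

**Keywords:** Phenotyping; Semi-supervised; ROC analysis; Ranks; Mutual information

## ABSTRACT

**Objective:** Semi-supervised receiver operating characteristic (ROC) analysis evaluates a phenotyping algorithm (PA) from $n$ chart-reviewed records and many unlabeled ones. Its benefit is usually measured for one parameter at a time. We ask how much information the unlabeled records supply about all ROC parameters together.

**Materials and methods:** Unlabeled scores locate the reviewed records on the percentile scale. We measure the Shannon information gained from these locations for a continuous score with a concave ROC curve. No smoothness is assumed.

**Results:** The gain is $O(n^{1/5})$ for every prior and any number of unlabeled records. This order is attained once the unlabeled sample is a sufficiently large constant multiple of $n$. For each individual curve, an explicit count of percentile windows determines the value of unlimited unlabeled data, up to universal factors and an additive $O(\log n)$ boundary term. Over Hölder classes of exponent $\alpha$, the largest gain has order $n^{\min\{1/5,\,(1-\alpha)/(3+\alpha)\}}$.

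**Discussion:** The counted windows are those in which the ROC curve bends abruptly. They correspond to binary features of the curve that labeled data leave almost undetermined and that percentiles almost determine.

**Conclusion:** The information in unlabeled records is governed by how the curvature of the ROC curve is concentrated, and it obeys a universal $n^{1/5}$ ceiling.

## BACKGROUND AND SIGNIFICANCE

Evaluating a PA requires gold-standard labels, whereas its score is available for every patient. Building on Gronsbell and Cai [2], Gao et al. [1] exploit this imbalance in their ssROC method. They convert scores to percentiles, regress the label on the percentile, and compute ROC parameters from imputed labels. For five phenotypes they report variance reductions of about 30% to 60%. Their theory compares asymptotic variances at a fixed operating point under smoothness conditions.

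Later work gives efficiency bounds for semi-supervised estimation of a prespecified parameter [3] and prediction-powered estimators of classifier metrics [4]. Göpfert et al. [5] study when unlabeled data improve learning rates. An ROC curve, however, has infinitely many features. These results do not say how many of them unlabeled data can resolve, or which ones.

The percentile transformation in [1] makes this a question about ranks, because supervised ROC analysis sees only the sequence of labels in score order. The closest earlier results therefore come from the two-sample problem. Berk and Savage [6] and Hájek [7] showed that ranks retain the first-order information against the hypothesis of equal distributions. In our notation this corresponds to a loss of $o(n)$. Savage and Sethuraman [8] studied the fluctuations of the rank likelihood ratio. Local asymptotic normality of ranks is known in smooth transformation and copula models [9,10], and Maga [11] studied the leading-order entropy of sampled rank patterns. We know of no result giving the order of the loss for general concave ROC curves.

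Our proofs use several classical ideas: bounding information by quantization [12,13], adaptive dyadic partitions [14], hypercube constructions [15], and change-point localization [16]. The new ingredient is a local quantity that makes the upper and lower bounds meet for each curve.

## OBJECTIVE

This work has three aims:

1. Determine the information supplied by unlabeled scores for each concave ROC curve.
2. Identify the features of the curve to which that information refers.
3. Find the largest possible gain, with and without smoothness.

## MATERIALS AND METHODS

### Data structure & notation

**Assumption 1.** The labeled pairs $(Y_i,S_i)$, $i\le n$, are independent copies of $(Y,S)$, where $Y$ is binary and $\mu=P(Y=1)\in(0,1)$. The $N$ unlabeled scores are further independent copies of $S$. The PA is fixed, and $S$ has a continuous distribution function $F$.

Let $U=F(S)$ and $m(u)=P(Y=1\mid U=u)$. The ROC curve is traced by
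$$u\mapsto\left(\frac{\int_u^1(1-m)}{1-\mu},\ \frac{\int_u^1m}{\mu}\right).$$
Knowing $m$ is equivalent to knowing the prevalence and the ROC curve. It determines the area under the curve, the predictive values, and all thresholds on the percentile scale.

**Assumption 2.** The ROC curve is concave. Equivalently, $m$ has a nondecreasing version, which we take to be right-continuous.

Write $\mathcal M$ for this class of functions. Let $\mathbf U=(U_{(1)},\dots,U_{(n)})$ be the sorted percentiles of the labeled records, and let $\mathbf Y=(Y_{[1]},\dots,Y_{[n]})$ be their labels in the same order. Let $\mathbf R=(R_1,\dots,R_n)$, where $R_i$ counts the unlabeled scores below the $i$th smallest labeled score.

Supervised analysis uses $\mathbf Y$. With scores replaced by pooled ranks, ssROC uses $(\mathbf R,\mathbf Y)$. Unlimited unlabeled data provide $(\mathbf U,\mathbf Y)$.

Information is measured in nats, $H$ denotes entropy, and $h$ is the binary entropy function. Constants $c,C>0$ are universal unless stated otherwise and may change between occurrences.

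### Measuring the value of unlabeled data

For a prior $\Pi$ on $\mathcal M$, the information gained about the ROC parameters is
$$G_{n,N}(\Pi)=I(m;\mathbf R\mid\mathbf Y),\qquad G_n(\Pi)=I(m;\mathbf U\mid\mathbf Y),$$
with $N$ and with unlimited unlabeled scores, respectively.

We attach two quantities to a single curve. The first is
$$I_n(m)=I(\mathbf U;\mathbf Y),$$
computed with $m$ fixed. For the second, call an increasing homeomorphism $\phi$ of $[0,1]$ a *warp* if its difference quotients lie in $[1/2,3/2]$. Let $G_n^{\rm loc}(m)$ be the supremum of $G_n(\Pi)$ over priors supported on the warped curves $m\circ\phi^{-1}$.

**Proposition 1.**

(a) For every prior, $G_{n,N}(\Pi)\le G_n(\Pi)\le E_\Pi I_n(m)$. If $F$ also has a prior, independent of $m$, then $E_\Pi I_n(m)$ bounds the information about $m$ in the raw unlabeled scores given the raw labeled data.

(b) The Kullback–Leibler (KL) divergence from an uninformative PA of the same prevalence is $nI(S;Y)$ for the data $(\mathbf U,\mathbf Y)$. For $\mathbf Y$ alone it is $nI(S;Y)-I_n(m)$.

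### Heavy windows

Put $\vartheta(p)=(2/\pi)\arcsin\sqrt p$ and $\theta=\vartheta\circ m$. Let $\nu=d\theta$ be the Stieltjes measure on $(0,1)$; its mass is at most one. The ROC slope is proportional to $m/(1-m)$, so $\nu$ records where the curve bends, and its atoms correspond to corners.

A *window* of generation $j\ge0$ is a dyadic interval $J=(l2^{-j},(l+1)2^{-j}]\subseteq(0,1]$. Define
$$s_J=\sqrt{n|J|},\qquad r_J=\sqrt{|J|/n},\qquad Q_A(r)=(\nu\otimes\nu)\{(x,y)\in A^2:|x-y|\le r\}.$$
Sampling displaces the labeled records in $J$ relative to one another by about $r_J$. The *load*
$$L_n(J)=s_J\,Q_J(r_J)$$
measures how visible such a displacement is in the labels.

We call $J$ *heavy* if $L_n(J)\ge1$. Let $D_n(m)$ be the number of heavy windows, and let $B_n(m)$ be the number of those having $0$ or $1$ as an endpoint. A heavy window has length at least $1/n$, so
$$B_n(m)\le1+2\log_2n.$$

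## RESULTS

### The gain for an individual curve

**Theorem 1.** For every $n\ge1$ and $m\in\mathcal M$,
$$cD_n(m)-C\{1+B_n(m)\}\ \le\ I_n(m)\ \le\ C\{1+D_n(m)\}.$$
The same bounds hold for $G_n^{\rm loc}(m)$.

The next theorem exhibits the features that unlabeled data resolve.

**Theorem 2.** For each $\epsilon\in(0,1/10]$ there is $c_\epsilon>0$ with the following property. For all $n$ and $m\in\mathcal M$ there are an integer $k\ge c_\epsilon D_n(m)-1-B_n(m)$ and warps $\phi_\xi$, $\xi\in\{-1,1\}^k$, with $\sup_x|\phi_\xi(x)-x|\le2\epsilon n^{-1/2}$. If $\xi$ is uniform and the true curve is $m\circ\phi_\xi^{-1}$, then
$$I(\xi;\mathbf Y)\le4\epsilon^2k,\qquad I(\xi;\mathbf U,\mathbf Y)\ge\{\log2-h(\epsilon)\}k.$$

For small $\epsilon$, the labeled data thus contain almost none of these $k$ bits. Once the percentiles are added, the data contain almost all of them.

### The largest possible gain

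**Theorem 3.** For all $n$ and $N$, every $m\in\mathcal M$ and every prior on $\mathcal M$,
$$I_n(m)\le Cn^{1/5},\qquad G_{n,N}(\Pi)\le G_n(\Pi)\le Cn^{1/5}.$$
Conversely, there are universal $n_0$ and $C_0$ such that, for $n\ge n_0$ and $N\ge C_0n$, some prior on $\mathcal M$ has $G_{n,N}(\Pi)\ge cn^{1/5}$.

**Remark 1.** A staircase gives the intuition for the exponent. If $m$ has $k$ equally spaced jumps of height $1/k$, each jump can be located in $\mathbf Y$ to within about $k^2$ positions. The number of labeled records between consecutive jumps fluctuates by about $\sqrt{n/k}$. Percentiles help at every jump when this fluctuation exceeds $k^2$, that is, when $k\lesssim n^{1/5}$.

### The effect of smoothness and shape

Let $\mathcal M_\alpha$ contain the curves in $\mathcal M$ with $|\theta(u)-\theta(u')|\le|u-u'|^\alpha$.

**Corollary 1.** Fix $0<\alpha<1$. As $n\to\infty$, both $\sup_{m\in\mathcal M_\alpha}I_n(m)$ and the supremum of $G_n(\Pi)$ over priors on $\mathcal M_\alpha$ have exact order
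$$n^{1/5}\quad\text{if }\alpha\le1/3,\qquad\qquad n^{(1-\alpha)/(3+\alpha)}\quad\text{if }\alpha\ge1/3.$$

Hölder continuity therefore has no effect on the worst-case order until its exponent exceeds $1/3$.

**Corollary 2.** For a fixed curve, the following statements hold for $I_n(m)$ and for $G_n^{\rm loc}(m)$.

(a) If $m$ is a step function with $p\ge1$ jumps, both lie between $cp\log n$ and $Cp\log n$ for all large $n$.

(b) Let $0<d<1$, and suppose $\nu\neq0$ satisfies $\nu([x-r,x+r])\asymp r^d$ uniformly for $x$ in its support and $0<r\le1$. Then both have exact order $n^{d(1-d)/(1+3d)}$.

(c) For every fixed $m\in\mathcal M$, both are $o(n^{1/5})$.

The proofs are in the Supplement.

## DISCUSSION

Variance comparisons show that ssROC improves precision for particular parameters. Theorem 1 measures everything that unlabeled scores add, and it applies to curves with corners or singular curvature. By Proposition 1(b), Theorem 3 also sharpens the classical $o(n)$ loss from ranking to the optimal $O(n^{1/5})$ under likelihood ratio ordering. For comparison, the usual entropy calculation for monotone functions [12,13] puts the largest information in $(\mathbf U,\mathbf Y)$ at order $n^{1/3}$. We do not use that fact.

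The results have several limits. First, the constants are not optimized, and Theorem 1 is not sharp when $D_n$ is comparable to the boundary term. Second, the curve-by-curve lower bounds assume unlimited unlabeled data. For finite $N$ we prove only the worst-case order, and only when $N\ge C_0n$. Third, tied scores and thresholds on the raw score scale are outside our setting. Finally, a prior that links $F$ to $m$ escapes the ceiling. For example, if a PA is known to be calibrated, its score distribution determines its ROC curve. ssROC is designed to avoid assumptions of that kind.

## CONCLUSION

For a concave ROC curve, the information supplied by unlabeled scores is proportional to the number of heavy windows, apart from a logarithmic boundary term. With $n$ reviewed charts, its largest possible order is exactly $n^{1/5}$.

## REFERENCE

1. Gao J, Bonzel C-L, Hong C, et al. ssROC: Semi-supervised ROC analysis for reliable and streamlined evaluation of phenotyping algorithms. arXiv:2305.01709 (2023).
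2. Gronsbell JL, Cai T. Semi-supervised approaches to efficient evaluation of model prediction performance. *J. R. Stat. Soc. B* **80** (2018).
3. Xu Z, Witten D, Shojaie A. A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741 (2025).
4. Zou R, Witten D, Williamson B. Generalized prediction-powered inference, with application to binary classifier evaluation. arXiv:2602.10332 (2026).
5. Göpfert C, Ben-David S, Bousquet O, et al. When can unlabeled data improve the learning rate? arXiv:1905.11866 (2019).
6. Berk RH, Savage IR. The information in a rank-order and the stopping time of some associated SPRT's. *Ann. Math. Statist.* **39** (1968).
7. Hájek J. Asymptotic sufficiency of the vector of ranks in the Bahadur sense. *Ann. Statist.* **2**, 75–83 (1974).
8. Savage IR, Sethuraman J. Asymptotic distribution of the log likelihood ratio based on ranks in the two sample problem. *Proc. Sixth Berkeley Symp.* **1**, 437–458 (1972).
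9. Bickel PJ, Ritov Y. Local asymptotic normality of ranks and covariates in transformation models. In *Festschrift for Lucien Le Cam* (1997).
10. Hoff PD, Niu X, Wellner JA. Information bounds for Gaussian copulas. *Bernoulli* **20**, 604–622 (2014).
11. Maga B. On the sampling entropy of permutons. arXiv:2503.18518 (2025).
12. Haussler D, Opper M. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **25** (1997).
13. Yang Y, Barron A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** (1999).
14. Birman MS, Solomyak MZ. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* **73** (1967).
15. Assouad P. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* **296** (1983).
16. Hinkley DV. Inference about the change-point in a sequence of random variables. *Biometrika* **57** (1970).

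---

# SUPPLEMENT

## S1. Preliminary Results

**Proof of Proposition 1.** Given $\mathbf U$, the vector $\mathbf R$ is independent of $(m,\mathbf Y)$, so $G_{n,N}\le G_n$. Since $\mathbf U$ is independent of $m$,
$$G_n\le I(m,\mathbf Y;\mathbf U)=I(\mathbf Y;\mathbf U\mid m).$$
For the raw data, let $\mathbf S$ be the sorted labeled scores. The unlabeled scores are generated from $F$ alone, and $m$ is independent of $(F,\mathbf S)$. Their information is therefore at most
$$I(m;F\mid\mathbf S,\mathbf Y)\le I(\mathbf Y;F\mid\mathbf S,m)\le I(\mathbf Y;F,\mathbf S\mid m)=I(\mathbf Y;\mathbf U\mid m).$$
Part (b) is the chain rule for KL divergence. Under an uninformative PA, $\mathbf U$ has its usual law and is independent of $\mathbf Y$. ∎

**Lemma 1.**

(i) $L_n(J)\le s_J\nu(J)^2\le s_J$. The parent of $J$ has load at least $\sqrt2L_n(J)$.

(ii) Cut an interval $A$ into consecutive half-open cells $\omega$ of length $\delta$, the last possibly shorter. For $r\ge\delta$,
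$$\sum_\omega\nu(\omega)^2\le Q_A(\delta),\qquad Q_A(r)\le5(r/\delta)\sum_\omega\nu(\omega)^2.$$

(iii) Let $g\ge0$ be an integer. At most $2^g(1+D_n)$ windows have load at least $2^{-g/2}$. At least $2^{-g}D_n-1-B_n$ windows have load at least $2^{g/2}$ and touch neither $0$ nor $1$.

(iv) For every warp $\phi$, $D_n(m\circ\phi^{-1})\le C\{1+D_n(m)\}$.

*Proof.* Part (i) and the first inequality in (ii) follow from the definitions. Points within distance $r$ lie in cells whose indices differ by at most $\lceil r/\delta\rceil$. Applying $2\nu(\omega)\nu(\omega')\le\nu(\omega)^2+\nu(\omega')^2$ gives the second inequality.

For (iii), map each window of generation at least $g$ to its ancestor $g$ generations above. This multiplies the load by at least $2^{g/2}$ and is at most $2^g$-to-one. Fewer than $2^g$ windows have generation below $g$. Both counts follow.

For (iv), let $J$ be heavy for $m\circ\phi^{-1}$. The interval $\phi^{-1}(J)$ meets at most three windows $J'$ of length $|J|$; call their union $A$. Cut each into $\lceil s_J\rceil$ equal cells, whose length lies in $[r_J/2,r_J]$. By (ii),
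$$1\le s_JQ_A(2r_J)\le20\sum_{J'}L_n(J').$$
So some $J'$ has load at least $1/60$ for $m$. Each $J'$ arises from at most three windows $J$, and (iii) completes the proof. ∎

**Lemma 2.**

(i) If $Y\mid p\sim\mathrm{Bern}(p)$ and $\vartheta(p)$ lies in a fixed interval of length $\Delta$, then $I(p;Y)\le\pi^2\Delta^2/4$.

(ii) Fix numbers $p_i^-\le p_i^+$ in $[0,1]$. Consider independent Bernoulli variables whose means are either all at most $p_i^-$ or all at least $p_i^+$. Some test between these hypotheses has error probability, under each, at most
$$\prod_i\left[1-\{\vartheta(p_i^+)-\vartheta(p_i^-)\}^2\right].$$

*Proof.* (i) Let $p\in[a,b]$ with $a<b$, and put $q=(a+b)/2$. Bounding KL divergence from $\mathrm{Bern}(q)$ by $\chi^2$ divergence gives $I(p;Y)\le(b-a)^2/\{4q(1-q)\}$. By convexity of the integrand,
$$\pi\{\vartheta(b)-\vartheta(a)\}=\int_a^b\frac{dp}{\sqrt{p(1-p)}}\ge\frac{b-a}{\sqrt{q(1-q)}}.$$

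(ii) Discard coordinates with $p_i^-=p_i^+$, and let $P^\pm$ be the product laws with means $p_i^\pm$. The set $\{y:P^+(y)>P^-(y)\}$ is increasing in every coordinate. By stochastic ordering, the corresponding test has both errors at most
$$\sum_y\min(P^+,P^-)\le\sum_y\sqrt{P^+P^-}=\prod_i\cos\left[\tfrac\pi2\{\vartheta(p_i^+)-\vartheta(p_i^-)\}\right].$$
Finally, $\cos(\pi t/2)\le1-t^2$ on $[0,1]$. ∎

## S2. Upper Bounds in Theorem 1

> **Key Steps**
>
> 1. Partition $(0,1]$ into $O(1+D_n)$ windows that are not heavy.
> 2. Describe the labeled counts in each window $J$ to precision of order $s_J$, using bounded entropy per window.
> 3. Show that the remaining information is bounded by the sum of the loads.

### Step 1: The partition

Let $\mathcal T$ contain every heavy window and its neighbors of the same length. By Lemma 1(i), $\mathcal T$ is finite and closed under taking parents. Let $\mathcal P$ consist of the maximal windows outside $\mathcal T$, which we call leaves. They partition $(0,1]$, and
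$$|\mathcal P|=|\mathcal T|+1\le3D_n+1.$$
Every leaf has $L_n(J)<1$ and $s_J^2\ge1/2$.

Adjacent leaves differ in length by a factor of at most two. Otherwise, some leaf $J$ would be adjacent to a window of length $|J|/2$ in $\mathcal T$. That window or one of its neighbors is heavy. The parent of this heavy window is also heavy, and it equals or neighbors $J$. This would put $J$ in $\mathcal T$, a contradiction.

Cut each leaf $J$ into $\lceil s_J\rceil$ equal cells $\omega$, and write $s_\omega=s_J$. Then $s_\omega/2\le n|\omega|\le s_\omega$. In particular $|\omega|\le r_J$, so
$$\sum_\omega s_\omega\nu(\omega)^2\le\sum_{J\in\mathcal P}L_n(J)\le|\mathcal P|.\tag{S1}$$

### Step 2: A short description of the counts

Let $\Lambda(x)=\#\{i:U_{(i)}\le x\}$ and $e(x)=\Lambda(x)-nx$. For a leaf $J$ with left endpoint $a_J$, set
$$A_J=\lfloor e(a_J)/s_J\rfloor,\qquad W_J=1+\Big\lceil\sup_{x\in\bar J}|e(x)-e(a_J)|/s_J\Big\rceil.$$
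Thus $|e(x)-A_Js_J|\le W_Js_J$ on $\bar J$.

We have $EW_J^6\le C$. Indeed, on the relevant range, $e(a_J+t)-e(a_J)$ has the same law as the process $e(t)$, and $e(t)/(1-t)$ is a martingale. For $|J|\le1/2$, apply Doob's inequality and the binomial bound $E|e(t)|^6\le C\{(nt)^3+nt\}$, using $s_J^2\ge1/2$. For $J=(0,1]$, treat the two halves separately.

Let $Z=(A_J,W_J)_{J\in\mathcal P}$. Each $W_J$ is a positive integer with bounded mean, so it has bounded entropy. The leftmost $A_J$ is zero. If $J'$ follows $J$, then $s_{J'}\ge s_J/\sqrt2$, so $(A_J,W_J)$ leaves at most $5W_J$ possible values for $A_{J'}$. The chain rule gives
$$H(Z)\le C|\mathcal P|.\tag{S2}$$

### Step 3: The remaining information

For a cell $\omega\subseteq J$, write $W_\omega=W_J$ and define the bracket
$$\mathcal B_\omega=\big[\,n\inf\omega+(A_J-W_J)s_J,\ \ n\sup\omega+(A_J+W_J)s_J\,\big].$$
It is determined by $Z$ and contains $\Lambda(x)$ for all $x\in\bar\omega$. Its length is at most $3W_\omega s_\omega$, so it contains at most $5W_\omega s_\omega$ integers.

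Almost surely,
$$\theta(U_{(i)})=\theta(0+)+\nu\{x:\Lambda(x)<i\}.$$
If $i\notin\mathcal B_\omega$, the contribution of $\omega$ to this expression is determined by $Z$. Given $Z$, therefore, $\theta(U_{(i)})$ lies in a known interval of length
$$\Delta_i=\sum_{\omega:\,i\in\mathcal B_\omega}\nu(\omega).$$
The labels are independent given $\mathbf U$. Subadditivity of entropy and Lemma 2(i) yield
$$I_n(m)\le H(Z)+\sum_iI(U_{(i)};Y_{[i]}\mid Z)\le H(Z)+\frac{\pi^2}4E\sum_i\Delta_i^2.\tag{S3}$$

Let $M_\omega$ be the number of brackets that meet $\mathcal B_\omega$. By Cauchy–Schwarz,
$$\sum_i\Delta_i^2\le\sum_i\sum_{\omega:\,i\in\mathcal B_\omega}M_\omega\nu(\omega)^2\le5\sum_\omega W_\omega M_\omega s_\omega\nu(\omega)^2.\tag{S4}$$
It remains to prove that $E(W_\omega M_\omega)\le C$.

Take cells $\omega,\omega'$ with $t\ge1$ cells strictly between them, and let $\lambda$ be $n$ times the length of this gap. Each intervening cell contributes at least $1/4$ to $\lambda$, so $\lambda\ge t/4$.

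The $\min(t,\lceil s_\omega/\sqrt2\rceil)$ intervening cells nearest $\omega$ belong to its leaf or to the next leaf. Each contributes at least $s_\omega/(2\sqrt2)$, so $\lambda\ge s_\omega\min(t,s_\omega)/4$. Use this bound when $s_\omega\ge\sqrt t$, and use $\lambda\ge t/4$ otherwise. Repeating the argument for $\omega'$ gives
$$\lambda\ge\tfrac14\sqrt t\,\max(s_\omega,s_{\omega'}).$$

The number of labeled records in the gap is binomial with mean $\lambda$. If the two brackets meet, this number is at most the sum of their lengths. In that case, either it is at most $\lambda/2$, or $W_\omega+W_{\omega'}>\sqrt t/24$. Chernoff's bound and the sixth moments give
$$P(\mathcal B_\omega\cap\mathcal B_{\omega'}\ne\emptyset)\le e^{-t/32}+Ct^{-3}\le Ct^{-3}.$$
There are at most two cells $\omega'$ for each $t$, and at most three that equal or adjoin $\omega$. By Cauchy–Schwarz,
$$E(W_\omega M_\omega)\le C+C\sum_{t\ge1}t^{-3/2}\le C.$$

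Combining (S1)–(S4) gives $I_n(m)\le C(1+D_n)$. The bound for $G_n^{\rm loc}(m)$ follows from Proposition 1(a) and Lemma 1(iv). ∎

## S3. Proof of Theorem 2 and the Lower Bounds in Theorem 1

> **Key Steps**
>
> 1. Attach a sign and a small displacement to each window in a large family.
> 2. Recover the signs from the displaced positions and the labels.
> 3. Apply this recovery bound under two different sampling laws.

### Step 1: The warps

Fix $\epsilon\le1/10$ and put $K=270\epsilon^{-2}\log(1/\epsilon)$. Consider the windows with load at least $K$ that touch neither $0$ nor $1$. Classify them by generation modulo 4 and position index modulo 3, and let $\mathcal F$ be the largest class. By Lemma 1(iii),
$$k:=|\mathcal F|\ge c_\epsilon D_n-1-B_n.$$
If $k=0$ there is nothing to prove.

For $J\in\mathcal F$, let $\psi_J$ equal one on the concentric double $2J$, vanish outside the concentric triple $3J$, and be linear in between. The supports lie in $[0,1]$. Within one generation, their interiors are disjoint. Define
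$$\phi_\xi(x)=x+\epsilon\sum_{J\in\mathcal F}\xi_Jr_J\psi_J(x).$$

Both $r_J$ and $s_J$ decrease by a factor of at least four between generations used in $\mathcal F$. Also $s_J\ge1$ and $|r_J\psi_J'|\le2/s_J$. Consequently,
$$|\phi_\xi'-1|\le\tfrac83\epsilon<\tfrac12,\qquad\sup_x|\phi_\xi(x)-x|\le\tfrac43\epsilon n^{-1/2}.$$
The same bounds hold for every partial sum, so all of these maps are warps. For independent fair signs, the cross terms vanish in expectation, and
$$nE\int_0^1(\phi_\xi'-1)^2=n\epsilon^2\sum_{J\in\mathcal F}r_J^2\,\frac4{|J|}=4\epsilon^2k.\tag{S5}$$

### Step 2: Recovering the signs

Given $\xi$, let $V_1,\dots,V_n$ be independent with a common density that is at least $1/2$ on $(0,1)$. This density may depend on $\xi$. Draw labels independently with means $m(V_i)$, and put $X_i=\phi_\xi(V_i)$. Let $\mathbf V,\mathbf X,\mathbf Y$ denote the vectors in their common sorted order. We claim that
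$$I(\xi;\mathbf X,\mathbf Y)\ge k\{\log2-h(\epsilon)\}.\tag{S6}$$

Fix $J\in\mathcal F$ and suppose the signs of all coarser generations are known. Let $\phi^0$ be the corresponding partial sum, including the identity term. Put $T_i=(\phi^0)^{-1}(X_i)$ and $\delta=\epsilon r_J/3$.

The finer generations contribute at most $\epsilon r_J/3$ in absolute value. It follows that $|X_i-\phi^0(V_i)|\le\frac43\epsilon r_J$ always, and that $\xi_J\{X_i-\phi^0(V_i)\}\ge\frac23\epsilon r_J$ when $V_i\in2J$. Inverting the warp $\phi^0$ gives
$$|T_i-V_i|\le\tfrac83\epsilon r_J,\qquad\text{and}\qquad\xi_J(T_i-V_i)\ge\delta\ \text{ if }V_i\in2J.$$

Retain the observations whose $T_i$ lies in $J^\delta$, the $\delta$-neighborhood of $J$. For these, $V_i$ is within $3\epsilon r_J<|J|/2$ of $J$, so $V_i\in2J$. Their label means are all at most $m(T_i-\delta)$ if $\xi_J=1$, and all at least $m(T_i+\delta)$ if $\xi_J=-1$.

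Apply the test in Lemma 2(ii) conditionally on $\xi$ and the $T_i$. Given $\xi$, the $T_i$ are independent with density at least $1/6$, because $(\phi^0)^{-1}\circ\phi_\xi$ has slope at most three. The error probability is therefore at most
$$\exp\left[-\frac n6\int_{J^\delta}\{\theta(t+\delta)-\theta(t-\delta)\}^2\,dt\right].$$
By Fubini's theorem, the integral is at least
$$\iint_{J^2}(2\delta-|x-y|)_+\,\nu(dx)\,\nu(dy)\ge\delta Q_J(\delta).$$
By Lemma 1(ii),
$$n\delta Q_J(\delta)\ge\tfrac15(\delta/r_J)^2L_n(J)\ge\epsilon^2K/45.$$
So the error probability is at most $\exp(-\epsilon^2K/270)=\epsilon$.

Order the signs from coarse to fine. The entropy chain rule and Fano's inequality give $H(\xi\mid\mathbf X,\mathbf Y)\le kh(\epsilon)$, which proves (S6).

### Step 3: Two sampling laws

**First law.** Let the $X_i$ be uniform and independent of $\xi$, so that $V_i$ has conditional density $\phi_\xi'$. Then $\mathbf X$ is the vector of percentiles in the model with curve $m\circ\phi_\xi^{-1}$. The sorted labels depend on $\xi$ only through $\mathbf V$. Data processing, the $\chi^2$ bound on KL divergence, and (S5) give
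$$I(\xi;\mathbf Y)\le I(\xi;\mathbf V)\le nE\int\phi_\xi'\log\phi_\xi'\le4\epsilon^2k.$$
Together with (S6), this proves Theorem 2.

The data depend on $\xi$ only through the curve. For this prior, therefore, $G_n=I(\xi;\mathbf X,\mathbf Y)-I(\xi;\mathbf Y)$. Taking $\epsilon=1/10$ gives
$$G_n^{\rm loc}(m)\ge k\{\log2-h(0.1)-0.04\}\ge0.3k.$$

**Second law.** Now let the $V_i$ be uniform and independent of $\xi$, so that $I(\mathbf V;\mathbf Y)=I_n(m)$. Given $\xi$, the KL divergence of the law of $X_i$ from the uniform law is $-\int\log\phi_\xi'$. Use $-\log(1+t)\le-t+t^2$ for $t\ge-1/2$, together with $\int(\phi_\xi'-1)=0$ and (S5). This gives $I(\xi;\mathbf X)\le4\epsilon^2k$.

The pairs $(\xi,\mathbf X)$ and $(\xi,\mathbf V)$ determine each other, and $\xi$ is independent of $(\mathbf V,\mathbf Y)$. Hence
$$I(\xi;\mathbf X,\mathbf Y)\le I(\xi;\mathbf X)+I(\xi,\mathbf X;\mathbf Y)\le4\epsilon^2k+I_n(m).$$
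By (S6) with $\epsilon=1/10$, $I_n(m)\ge0.3k$. This completes the proof of Theorem 1. ∎

## S4. Proof of Theorem 3

### Step 1: The ceiling

By Lemma 1(i), a heavy window of generation $j$ has $\nu(J)\ge(n2^{-j})^{-1/4}$. Since $\nu$ has mass at most one, that generation contains at most $\min\{2^j,(n2^{-j})^{1/4}\}$ heavy windows. Summing the two geometric series on either side of their crossing shows that, for $x,y>0$,
$$\sum_{j\ge0}\min\{x2^j,\ y(n2^{-j})^{1/4}\}\le Cx^{1/5}y^{4/5}n^{1/5}.\tag{S7}$$
Thus $D_n(m)\le Cn^{1/5}$. Theorem 1 and Proposition 1 give the upper bounds.

### Step 2: A prior for finite $N$

Let $k=\lfloor bn^{1/5}\rfloor$, where $b$ is a small universal constant chosen below and $n$ is large enough that $k\ge1$. Put $\eta=\sqrt{k/n}/10$.

Divide $[0,1]$ into $k$ equal blocks, and divide each block into three equal intervals. In block $j$, move the boundary between the second and third intervals by $\xi_j\eta/k$, where the $\xi_j$ are independent fair signs. Let $m_\xi=l/(3k)$ on the $l$th of the $3k$ resulting intervals.

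The string $\mathbf Y$ depends on $\xi$ only through the labeled counts in these intervals. The vector of interval lengths has $\chi^2$ divergence $6\eta^2$ from the uniform vector. Therefore
$$I(\xi;\mathbf Y)\le6n\eta^2=0.06k.$$

### Step 3: Recovering the signs from $(\mathbf R,\mathbf Y)$

Fix $\xi$ and consider a jump of $m_\xi$ at $x$. Let $\bar p$ be the average of the two adjacent levels, which does not depend on $\xi$. Put $\beta=1/(6k)$ and $\tau=\Lambda(x)$. Let $\hat\tau$ minimize
$$\Sigma_l=\sum_{i\le l}(Y_{[i]}-\bar p)\qquad\text{over }0\le l\le n.$$

Given $\mathbf U$, the summands are independent. Their means are at most $-\beta$ up to index $\tau$ and at least $\beta$ afterwards. By Hoeffding's lemma,
$$\exp\{-4\beta(\Sigma_{\tau+l}-\Sigma_\tau)+2\beta^2l\}$$
is a supermartingale in $l$. The maximal inequality, and the same argument to the left of $\tau$, give
$$P(|\hat\tau-\tau|\ge t\mid\mathbf U)\le2e^{-2\beta^2t}.$$

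Take $w=\eta/(4k)$ and $t=nw/2=\sqrt{n/k}/80$. Each of $(x-w,x]$ and $(x,x+w]$ contains more than $t$ labeled records, except with probability at most $e^{-t/4}$. If both do, and $|\hat\tau-\tau|<t$, then $|U_{(\hat\tau)}-x|\le w$. Both $\beta^2t$ and $t$ are at least $cb^{-5/2}$. We can therefore choose $b$ so that this localization fails with probability at most $1/40$.

Apply this to the two jumps inside block $j$, obtaining $\hat\tau_1$ and $\hat\tau_2$. When both localizations succeed, $U_{(\hat\tau_2)}-U_{(\hat\tau_1)}$ is within $\eta/(2k)$ of $1/(3k)+\xi_j\eta/k$. Given the labeled data, $(R_{\hat\tau_2}-R_{\hat\tau_1})/N$ is then an unbiased estimate of this gap, with variance at most $1/(kN)$.

Estimate $\xi_j$ by the sign of $(R_{\hat\tau_2}-R_{\hat\tau_1})/N-1/(3k)$, with $R_0=0$. By Chebyshev's inequality, the error probability is at most
$$\frac1{20}+\frac{4k}{N\eta^2}=\frac1{20}+\frac{400n}N.$$
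For $N\ge C_0n$ with $C_0$ large, this is at most $1/10$. Fano's inequality gives
$$G_{n,N}=I(\xi;\mathbf R,\mathbf Y)-I(\xi;\mathbf Y)\ge k\{\log2-h(0.1)-0.06\}\ge0.3k.\qquad∎$$

## S5. Proofs of the Corollaries

**Proof of Corollary 1.** Put $\gamma=(1-\alpha)/(3+\alpha)$. For $m\in\mathcal M_\alpha$ we have $Q_J(r)\le(2r)^\alpha\nu(J)$. The loads in generation $j$ therefore sum to at most $2n^{(1-\alpha)/2}2^{-j(1+\alpha)/2}$, and
$$D_n(m)\le\sum_{j\ge0}\min\{2^j,\ 2n^{(1-\alpha)/2}2^{-j(1+\alpha)/2}\}\le Cn^\gamma.$$
Theorems 1 and 3 and Proposition 1 give the upper bounds.

For the lower bounds, it suffices to treat $\alpha\ge1/3$, since $\mathcal M_{1/3}\subseteq\mathcal M_\alpha$ for smaller $\alpha$. Let $k$ be the largest power of two not exceeding $128^{-2/(3+\alpha)}n^\gamma$, and put $r=(nk)^{-1/2}$. Because $\gamma\le1/5\le\alpha/(2-\alpha)$, we have $k\le r^{-\alpha}$. Choose a multiple $M$ of $k$ in $[r^{-\alpha},2r^{-\alpha}]$. For large $n$, $r\le1/M$.

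In each of $M$ equal subintervals of $(0,1]$, spread mass $1/(8M)$ uniformly over an interval of length $r$. Call the resulting measure $\nu$, and set $\theta(u)=\nu((0,u])$.

An interval of length $z\le r$ has mass at most $zr^{\alpha-1}/8\le z^\alpha/8$. An interval of length $z>r$ has mass at most $z/8+1/(4M)\le3z^\alpha/8$. So this curve and all its warps belong to $\mathcal M_\alpha$.

Every window of length $1/k$ has load at least
$$nr\cdot\frac Mk\cdot\frac1{64M^2}\ge\frac{nr^{1+\alpha}}{128k}\ge1.$$
Thus $D_n\ge k\ge cn^\gamma$. Theorem 1 applies because $B_n=O(\log n)$. ∎

**Proof of Corollary 2.** (a) Once the windows separate the atoms, a window containing an atom of mass $a$ has load exactly $s_Ja^2$. Hence $D_n=p\log_2n+O(1)$ and $B_n=O(1)$. Apply Theorem 1.

(b) Constants in this part depend on $\nu$. Consider windows of length $\ell\ge1/n$. At most $C\ell^{-d}$ of them meet the support, and each has mass at most $C\ell^d$. Consequently, at least $c\ell^{-d}$ of them have mass at least $c\ell^d$.

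Every such window satisfies $Q_J(r_J)\le C\ell^dr_J^d$. Within it, the support meets at most $C(\ell/r_J)^d$ cells of length $r_J$. For the windows of large mass, Lemma 1(ii) and Cauchy–Schwarz then give $Q_J(r_J)\ge c\ell^dr_J^d$.

The resulting load has order $n^{(1-d)/2}\ell^{(1+3d)/2}$. Heavy windows therefore persist down to lengths of order $n^{-(1-d)/(1+3d)}$, and $D_n\asymp n^{d(1-d)/(1+3d)}$. Apply Theorem 1.

(c) Fix $a>0$. By the Lebesgue decomposition and inner regularity, write $\nu=\nu_1+\nu_2+\nu_3$. Here $\nu_1$ has bounded density, $\nu_2$ is supported on a compact Lebesgue-null set, and $\nu_3$ has mass at most $a$. By Lemma 1(ii), a heavy window has load at least $1/45$ for one of these three measures.

For $\nu_1$, loads are $O(|J|^2)$ uniformly in $n$, so only $O(1)$ windows qualify. For all large $j$, the support of $\nu_2$ meets at most $a2^j$ windows of generation $j$. By (S7), $\nu_2$ accounts for at most $O(1)+Ca^{1/5}n^{1/5}$ windows, and $\nu_3$ accounts for at most $Ca^{4/5}n^{1/5}$. Letting $n\to\infty$ and then $a\to0$ gives $D_n=o(n^{1/5})$. Apply Theorem 1. ∎
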